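\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pd}{\mathbb{P}^{d-1}}
\newcommand{\Pp}{\mathcal{P}_p(\mathbb{R}^d)}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\DSW}{\mathrm{DSW}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\bf\LARGE Distributional Sliced-Wasserstein Is Attained\\[.3em] by Polynomially Many Slices}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The distributional sliced-Wasserstein distance (DSW) compares two measures on $\R^d$ by optimizing over all distributions of projecting directions, subject to a bound on $\mathbb{E}|\theta^\top\theta'|$. The problem is nonconvex and infinite-dimensional, and its regularizer has infinite rank, so Carath\'eodory's theorem does not limit the number of directions that it needs. We prove that DSW is always attained, exactly, by a distribution with $O(d^3)$ atoms, of which only $O(d^2)$ can be separated by any fixed angle. The bounds do not depend on the two measures, the order of the distance or the regularizing constant. For generic measures this finite distribution is the only optimal one. The order $d^2$ is sharp: for $d\ge6$ and every regularizing constant in $[4/d,1)$, some measures require $d(d+1)/2$ directions that are pairwise at least $60^\circ$ apart. The proof rests on a Schur product theorem for indefinite matrices. If a symmetric matrix has unit diagonal, off-diagonal entries of modulus at most $\tau<1$, and a bounded number of nonpositive eigenvalues, then a constant fraction of the eigenvalues of its entrywise square are positive.
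\end{abstract}

\section{Introduction}

Optimal transport provides a natural distance between probability measures, but it is costly to compute in high dimension. Sliced distances avoid this cost by projecting the measures onto lines, where transport reduces to sorting. One must then decide which lines to use. The sliced-Wasserstein distance~\cite{bonneel} averages over all of them, the max-sliced distance~\cite{deshpande} keeps the best one, and later proposals use an orthonormal family~\cite{dai} or a density built from the projected costs~\cite{ebsw}.

Nguyen, Ho, Pham and Bui~\cite{dsw} asked for a small collection of slices that still covers the main differences between two measures. Their distributional sliced-Wasserstein distance (DSW) optimizes the law $\sigma$ of the direction, and prevents it from collapsing by bounding or penalizing $\mathbb{E}_{\theta,\theta'\sim\sigma}|\theta^\top\theta'|$. They approximate $\sigma$ with a neural network and examine its shape in a planar experiment. They leave open how to choose the regularization so that all important directions are captured. Behind this lies a more basic question: \emph{what does the optimal slicing distribution look like, and how many directions does it use?} To our knowledge, it was not known that finitely many directions suffice.

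Two arguments give finite optimizers in neighbouring problems. The first is Carath\'eodory's theorem, which applies when there are finitely many linear constraints. For example, the optimal sliced Wasserstein distance of order two constrains only the second moments of the slicing measure, and Nguyen~\cite{osw} shows that it is attained by $d(d+1)/2$ directions. The DSW constraint is quadratic and nonconvex, and it depends on infinitely many moments.

The second argument comes from potential theory, where the DSW regularizer is called the $1$-frame energy~\cite{bgmpv}. If this energy is minimized \emph{alone} over a compact set of directions, its kernel is positive semidefinite on the support of a minimizer. Schur's product theorem then bounds the rank of $|\theta^\top\theta'|$ by that of $(\theta^\top\theta')^2$, and one obtains a minimizer with at most $d(d+1)/2$ atoms; see Park~\cite[Corollary 1.1]{park}. This is the closest earlier result, and it is our starting point. (Finite attainment for a related maximization problem, that of projection constants, is proved in~\cite{kumar}.) However, DSW also contains a data term, and optimality then gives positivity only on a subspace of codimension two. For such matrices the rank inequality fails completely, as we show in Section~\ref{sec:schur}.

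\medskip\noindent\textbf{Our contributions.}
\begin{enumerate}
\item We prove that DSW and its penalized form are attained by $O(d^3)$ slices lying in $O(d^2)$ caps of any fixed radius, uniformly in the measures and in all parameters. For generic measures the optimizer is unique, and hence has this form.
\item We show that the order $d^2$ is sharp for every penalty and for all but the tightest constraints. When the measures have common independent components, we also find the exact range of penalties for which DSW selects the important directions.
\item We prove a Schur product theorem for matrices with a bounded number of nonpositive eigenvalues. It supplies the missing rank inequality.
\end{enumerate}

\noindent\textbf{Organization.} Section~\ref{sec:background} recalls the definitions. Section~\ref{sec:main} states the results on DSW, and Section~\ref{sec:schur} states the matrix theorem. Section~\ref{sec:conclusion} discusses what remains open. All proofs are in the Appendices.

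\medskip\noindent\textbf{Notation.} Throughout, $d\ge2$ and $p\ge1$. A \emph{direction} is a unit vector of $\R^d$ up to sign. The space of directions is $\Pd$, with metric $\dist(\theta,\theta')=\min_\pm\|\theta\pm\theta'\|$. A set of directions is \emph{$\tau$-separated} if $|\theta^\top\theta'|\le\tau$ for any two distinct members. The space $\Pp$ of probability measures with finite $p$-th moment carries the Wasserstein metric $W_p$. For a symmetric matrix $A$, $n_+(A)$ is the number of its positive eigenvalues, and $\preceq$ is the positive semidefinite order.

\section{Background}\label{sec:background}

\subsection{Sliced-Wasserstein distances}
For $\mu,\nu\in\Pp$, let $\theta_\sharp\mu$ be the image of $\mu$ under $x\mapsto\theta^\top x$. We call
\[
g_{\mu,\nu}(\theta):=W_p^p(\theta_\sharp\mu,\theta_\sharp\nu)
\]
the \emph{score} of the direction $\theta$. By the triangle inequality, $g_{\mu,\nu}$ is continuous on $\Pd$ and depends continuously on $(\mu,\nu)$ in the uniform norm. Its uniform average is $\mathrm{SW}_p^p(\mu,\nu)$ and its maximum is $\mathrm{maxSW}_p^p(\mu,\nu)$.

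\subsection{Distributional sliced-Wasserstein distance}
For a finite signed measure $\sigma$ on $\Pd$, put
\[
\I(\sigma):=\iint|\theta^\top\theta'|\,d\sigma(\theta)\,d\sigma(\theta').
\]
For a probability measure with second moment matrix $\Sigma=\int\theta\theta^\top d\sigma$, we have
\begin{equation}\label{eq:frame}
\I(\sigma)\ge\iint(\theta^\top\theta')^2\,d\sigma\,d\sigma=\|\Sigma\|_F^2\ge 1/d .
\end{equation}
The first inequality is an equality exactly when the support consists of orthogonal directions. Given a continuous score $g\ge0$, consider two problems over probability measures $\sigma$ on $\Pd$:
\begin{align}
&\text{maximize }\int g\,d\sigma\quad\text{subject to }\I(\sigma)\le C, && C\in[1/d,1],\tag{P}\label{P}\\
&\text{maximize }\Big(\int g\,d\sigma\Big)^{1/p}-\lambda\,\I(\sigma), && \lambda>0.\tag{Q}\label{Q}
\end{align}
When $g=g_{\mu,\nu}$, the value of~\eqref{P} is $\DSW_p^p(\mu,\nu;C)$. Up to an additive constant, \eqref{Q} is the dual form used for computation in~\cite{dsw}. Since $\I$ is not convex, we assume no duality between the two.

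Both problems have maximizers, by weak compactness. For the same reason they are \emph{stable}: if $g_n\to g$ uniformly, then every weak limit point of maximizers for $g_n$ is a maximizer for $g$.

\subsection{Entrywise products}
We write $A\circ B$ for the entrywise product and $A^{\circ j}$ for the entrywise power, with $A^{\circ0}$ the all-ones matrix. Schur's theorem states that $A\circ B\succeq0$ whenever $A,B\succeq0$. We also use the following standard facts~\cite{hj}. One has $\rank(A\circ B)\le\rank A\cdot\rank B$. The function $n_+$ is subadditive, monotone for $\preceq$, and invariant under congruence. Passing to a principal submatrix increases neither the number of positive eigenvalues nor the number of nonpositive ones.

\section{Optimal Slicing Distributions}\label{sec:main}

We bound the size of the optimal distribution in Section~\ref{sec:sparse} and study the effect of the regularization in Section~\ref{sec:reg}.

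\subsection{Sparsity and uniqueness}\label{sec:sparse}

\begin{theorem}\label{thm:main}
There are an absolute constant $c_0$ and, for each $\tau\in[0,1)$, a constant $c(\tau)$ depending only on $\tau$, with the following property. For every $d$, $p$, $C$, $\lambda$ and every continuous score $g\ge0$, each of~\eqref{P} and~\eqref{Q} has a maximizer $\sigma$ such that
\begin{itemize}
\item[(a)] the support of $\sigma$ has at most $c_0d^3$ points;
\item[(b)] for every $\tau\in[0,1)$, each $\tau$-separated subset of the support has at most $c(\tau)d^2$ points.
\end{itemize}
Every maximizer of~\eqref{Q} is a mixture of maximizers satisfying (a) and (b). The same holds for~\eqref{P} whenever its value is less than $\max g$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. By taking a maximal separated subset in (b), we see that the support is covered by $c(\cos\alpha)d^2$ caps of angular radius $\alpha$. For empirical measures, neither bound depends on the sample size. Since the score is arbitrary, the theorem also applies when $W_p$ is replaced by any one-dimensional discrepancy that is continuous in the direction.

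\begin{corollary}\label{cor:finite}
Let $N=\lfloor c_0d^3\rfloor$. For all $\mu,\nu\in\Pp$ and $C\in[1/d,1]$,
\[
\DSW_p^p(\mu,\nu;C)=\max\Big\{\sum_{i=1}^Ns_i\,g_{\mu,\nu}(\theta_i):\ s_i\ge0,\ \sum_i s_i=1,\ \|\theta_i\|=1,\ \sum_{i,j}s_is_j|\theta_i^\top\theta_j|\le C\Big\}.
\]
For a fixed integer $p$ and finitely supported measures, with all data rational and $d$ part of the input, the inequality $\DSW_p^p(\mu,\nu;C)\ge t$ can be decided exactly in polynomial space.
\end{corollary}

Some special pairs also have diffuse maximizers. Take $p=1$ and let $\nu$ be the translate of $\mu$ by a unit vector $e$, so that $g(\theta)=|\theta^\top e|$. Choosing signs with $\theta^\top e\ge0$ gives $\I(\sigma)\ge\|\int\theta\,d\sigma\|^2\ge(\int g\,d\sigma)^2$. Equality holds for every $\sigma$ that is rotationally symmetric about $e$ and supported within $45^\circ$ of it. Thus~\eqref{P} has absolutely continuous maximizers when $1/2<C<1$. The next result shows that this is exceptional.

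\begin{theorem}\label{thm:generic}
Fix $d$, $p$, and one of the problems~\eqref{P}, \eqref{Q} together with its parameter. The pairs $(\mu,\nu)$ for which the problem has exactly one maximizer form a dense $G_\delta$ subset of $\Pp\times\Pp$. For these pairs, the maximizer satisfies (a) and (b) of Theorem~\ref{thm:main}.
\end{theorem}

The proof is in Appendix~\ref{app:generic}. A continuous image of the uniform measure has connected support. Therefore, for generic measures and $C<1$, a continuous network can approach the solution of~\eqref{P} but never represent it. A list of $N$ weighted directions represents it exactly.

\subsection{The role of the regularization}\label{sec:reg}

When $C=1/d$, \eqref{eq:frame} shows that only uniform measures on orthonormal bases are feasible, so DSW uses $d$ slices. When $C=1$, one slice suffices. On almost all of the range in between, the bound of Theorem~\ref{thm:main}(b) has the right order.

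\begin{theorem}\label{thm:lower}
Let $d\ge6$ and $p\ge1$. Consider either~\eqref{P} with $4/d\le C<1$ or~\eqref{Q} with $\lambda>0$. There is a nonempty open set of pairs $(\mu,\nu)$ for which the support of every maximizer contains a $\frac12$-separated set of $d(d+1)/2$ directions.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together, the three theorems say that the number of well-separated directions that DSW can select for generic data is $\Theta(d^2)$, and that tuning $\lambda$ does not change this order.

Which directions are selected does depend on $\lambda$. In the following model, the tuning question of~\cite{dsw} has an exact answer.

\begin{proposition}\label{prop:ica}
Let $p=2$. Suppose that $\mu=\bigotimes_i\mu_i$ and $\nu=\bigotimes_i\nu_i$ in an orthonormal basis $e_1,\dots,e_d$, and that $\mu,\nu$ have equal means. Put $w_i=W_2^2(\mu_i,\nu_i)$ and assume $w_1>\dots>w_m>w_{m+1}\ge\dots\ge w_d$ for some $1\le m\le d$. Set $\lambda_1=0$, $\lambda_{d+1}=\infty$, and
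\[
\lambda_r=\frac{\big(\sum_{j<r}(w_j-w_r)\big)^{3/2}}{4\big(\sum_{j<r}w_j(w_j-w_r)\big)^{1/2}}\qquad(2\le r\le d).
\]
Then~\eqref{Q} has a maximizer with support $\{e_1,\dots,e_m\}$ if and only if $\lambda_m<\lambda\le\lambda_{m+1}$. In that case it is the only maximizer.
\end{proposition}

The proof is in Appendix~\ref{app:ica}. The planar experiment of~\cite{dsw} compares centred Gaussians with covariances $\diag(2,2)$ and $\diag(5,1)$. There $\lambda_2\approx0.153$. The concentration on the two eigenvectors, observed approximately at $\lambda=1000$, is therefore exact for every $\lambda>\lambda_2$.

\section{An Indefinite Schur Product Theorem}\label{sec:schur}

If an $N\times N$ matrix $A$ is positive definite, then $n_+(A\circ A)=N$. Theorem~\ref{thm:main} depends on the following extension.

\begin{theorem}\label{thm:schur}
For every integer $k\ge1$ and every $\tau\in[0,1)$ there is a constant $c(k,\tau)$ with the following property. Let $A$ be a real symmetric $N\times N$ matrix with at most $k$ nonpositive eigenvalues, such that $A_{ii}=1$ and $|A_{ij}|\le\tau$ for $i\ne j$. Then
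\[
N\le c(k,\tau)\;n_+(A\circ A).
\]
\end{theorem}

The gap between $\tau$ and $1$ is essential. Choose distinct $\varphi_i\in[0,\pi/2)$, then distinct $a_i$ sufficiently close to $1$, and let
\[
A_{ij}=\Big(\frac{a_i+a_j}{2\sqrt{a_ia_j}}\Big)^{3/2}\cos(\varphi_i-\varphi_j).
\]
The diagonal entries equal $1$ and the others lie in $(0,1)$. If $x\neq0$ and $\sum_ix_i=0$, then
\[
\sum_{i,j}x_ix_j(a_i+a_j)^{3/2}=\frac{3}{4\sqrt\pi}\int_0^\infty\Big(\sum_ix_ie^{-ta_i}\Big)^2t^{-5/2}\,dt>0 .
\]
Expanding the cosine shows that $A$ is positive definite on a subspace of codimension two. Yet $\rank(A\circ A)\le4\cdot3=12$, however large $N$ is.

The proof of Theorem~\ref{thm:schur} is in Appendix~\ref{app:schur}. The main difficulty is that the eigenvalues of $A$ may occupy arbitrarily many scales, so the negative part cannot be treated as a small perturbation. We first reduce the theorem to an inequality $M\circ E\preceq L\circ E+K$, where $E$ is positive definite, $L$ has bounded rank, and $K$ has rank about $n_+(A\circ A)$. We then rescale $E$ and replace it by the bounded matrix $E(\Id+E)^{-1}$. After this change, the error caused by $K$ is controlled by its rank, so the inequality can be iterated. Off-diagonal entries of $M^{\circ m}$ decay exponentially, while the rank of $L^{\circ m}$ grows only polynomially. This forces $K$ to have large rank.

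Rescaling a matrix to bound its rank or inertia is an idea used by Forster~\cite{forster} and by Kwan and Wigderson~\cite{kwan}. Other refinements of Schur's theorem give lower bounds for products of positive semidefinite matrices~\cite{vybiral,khare}, or conditions under which a product with one indefinite factor is positive semidefinite~\cite{horn}. In Theorem~\ref{thm:schur} both factors may be indefinite, and nothing is assumed about the size of their eigenvalues.

\section{Conclusion}\label{sec:conclusion}

Although DSW searches over all distributions of directions, it is always attained by polynomially many slices, and for generic data it has no other optimizer. The number of well-separated slices is of order $d^2$ in the worst case. For the total number of atoms our bounds do not match: the worst case lies between $d(d+1)/2$ and $c_0d^3$, and we expect the order to be $d^2$. The constants in our proof are large and have not been optimized. Our results also give no efficient way to find the optimal slices, which is a natural next question.

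\newpage
\appendix
\begin{center}
\textbf{\Large Supplement}
\end{center}

Appendix~\ref{app:proofs} proves the four theorems and the corollary. Appendix~\ref{app:additional} constructs measures with prescribed scores and proves Proposition~\ref{prop:ica}. The proofs in Appendices~\ref{app:schur} and~\ref{app:scores} use no other result of this paper.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:finite}}\label{app:main}

Call a probability measure $\sigma$ \emph{rigid} for $g$ if
\begin{equation}\label{eq:rigid}
\I(\phi\sigma)>0\quad\text{for every nonzero }\phi\in L^\infty(\sigma)\text{ with }\int\phi\,d\sigma=\int\phi g\,d\sigma=0 .
\end{equation}
For $a\in[\min g,\max g]$, let $\mathcal{S}(a)$ be the set of minimizers of $\I$ among probability measures with $\int g\,d\sigma=a$. It is nonempty and weakly compact. Our first lemma combines the usual second variation and extreme point arguments; compare~\cite[Sections 2--3]{bgmpv}.

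\begin{lemma}\label{lem:extreme}
Every member of $\mathcal{S}(a)$ is a mixture of rigid members of $\mathcal{S}(a)$.
\end{lemma}

\begin{proof}
Let $\mathcal{K}$ be the closed convex hull of $\mathcal{S}(a)$, which is compact and metrizable. By Milman's theorem its extreme points lie in $\mathcal{S}(a)$. By Choquet's theorem each of its points is the barycenter of a probability measure on the extreme points~\cite{phelps}. It remains to show that an extreme point $\sigma$ is rigid.

Suppose that $\phi$ violates~\eqref{eq:rigid}. For small $\varepsilon>0$, the measures $\sigma_\pm=(1\pm\varepsilon\phi)\sigma$ are distinct probability measures with $\int g\,d\sigma_\pm=a$. They satisfy
\[
\I(\sigma_+)+\I(\sigma_-)=2\I(\sigma)+2\varepsilon^2\I(\phi\sigma)\le2\I(\sigma).
\]
Hence both lie in $\mathcal{S}(a)$. Their midpoint is $\sigma$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:rigid}
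Every rigid measure satisfies (a) and (b) of Theorem~\ref{thm:main}, with $c(\tau)=c(2,\tau)$ and $c_0=2c(2,1/\sqrt2)$.
\end{lemma}

\begin{proof}
Let $\sigma$ be rigid. For a unit vector $e$, consider the cap $U_e=\{\theta:|\theta^\top e|\ge1/\sqrt2\}$. Represent its directions by vectors with $\theta^\top e>0$. Any two of them have nonnegative inner product. Hence $\I(\phi\sigma)=\|\int\phi(\theta)\,\theta\,d\sigma\|^2$ for every $\phi$ vanishing outside $U_e$.

Suppose that $U_e$ contains $d+3$ disjoint Borel sets of positive mass. Some nontrivial combination $\phi$ of their indicators satisfies the $d+2$ linear equations
\[
\int\phi\,d\sigma=0,\qquad\int\phi g\,d\sigma=0,\qquad\int\phi(\theta)\,\theta\,d\sigma=0 .
\]
This contradicts~\eqref{eq:rigid}. So the restriction of $\sigma$ to $U_e$ is supported on at most $d+2$ points. Finitely many such caps cover $\Pd$, and therefore $\sigma$ has finite support $\{\theta_i\}$.

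By~\eqref{eq:rigid}, the matrix $(|\theta_i^\top\theta_j|)$ is positive definite on a subspace of codimension at most two. Let $A$ be its principal submatrix on a $\tau$-separated subset. Then $A$ satisfies the hypotheses of Theorem~\ref{thm:schur} with $k=2$. Also, $A\circ A$ is the Gram matrix of the matrices $\theta_i\theta_i^\top$, so its rank is at most $d^2$. This proves (b).

Finally, take a maximal $(1/\sqrt2)$-separated subset of the support. The caps $U_e$ centred at its members cover the support. There are thus at most $(d+2)\,c(2,1/\sqrt2)\,d^2$ atoms, which proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\sigma_0$ be a maximizer of either problem, and put $a=\int g\,d\sigma_0$. Every member of $\mathcal{S}(a)$ is then a maximizer. Lemmas~\ref{lem:extreme} and~\ref{lem:rigid} provide one that satisfies (a) and (b).

For the statement on mixtures, it suffices to check that $\sigma_0\in\mathcal{S}(a)$. For~\eqref{Q} this holds because $\lambda>0$. For~\eqref{P} with $a<\max g$, every maximizer has $\I=C$. Otherwise, mixing it with a small point mass at a maximum of $g$ would keep it feasible and increase its value. So $\sigma_0$ has the same value of $\I$ as the members of $\mathcal{S}(a)$.
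\end{proof}

\begin{remark}
The bounds also apply locally. Suppose that the weights of a finitely supported $\sigma$ are a strict local maximum of~\eqref{Q} when its directions are held fixed. The identity in Lemma~\ref{lem:extreme} shows that $\sigma$ is rigid, so it satisfies (a) and (b).
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
The formula restates Theorem~\ref{thm:main}(a). Let $\mu=\sum_l\alpha_l\delta_{x_l}$ and $\nu=\sum_m\beta_m\delta_{y_m}$. By linear programming duality, $g_{\mu,\nu}(\theta_i)$ is the maximum of $\sum_l\alpha_lu_{il}+\sum_m\beta_mv_{im}$ subject to $u_{il}+v_{im}\le|\theta_i^\top(x_l-y_m)|^p$. Replace each absolute value $|z|$ by a variable $b\ge0$ with $b^2=z^2$. The inequality $\DSW_p^p\ge t$ becomes the solvability over $\R$ of a system of polynomial equations and inequalities of polynomial size. This is decidable in polynomial space~\cite{canny}.
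\end{proof}

\subsection{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

Metrize the weak topology. By stability, the pairs whose set of maximizers has diameter less than $1/j$ form an open set. So the pairs with a unique maximizer form a $G_\delta$ set. To prove density, it suffices to approximate a pair $(\mu,\nu)$ supported in a ball $B(0,R)$. Write $g=g_{\mu,\nu}$. Let $N=\lfloor c_0d^3\rfloor$, and let $\gamma$ be the constant of Lemma~\ref{lem:scores}(a) for this $N$.

\paragraph{Step 1: a perturbation that favours prescribed directions.}
Let $\Theta$ be a nonempty set of at most $N$ directions. Lemma~\ref{lem:scores}(a) gives measures $\mu',\nu'$ on $B(0,2)$ whose score is at most $\gamma$, with equality exactly on $\Theta$. Choose $b=b(N,d)>0$ so small that a band $\{z:|z^\top\theta|<b\}$ occupies less than a $1/N$ fraction of the sphere. Some unit vector $z$ then has $|z^\top\theta|\ge b$ for all $\theta\in\Theta$. Translate both $\mu'$ and $\nu'$ by $(R+3)z/b$, which preserves their score. For $0<t<1$, put
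\[
\mu_t=(1-t)\mu+t\mu',\qquad\nu_t=(1-t)\nu+t\nu',\qquad\hat g=(1-t)g+t\gamma .
\]
We claim that
\begin{equation}\label{eq:touch}
g_{\mu_t,\nu_t}\le\hat g,\quad\text{with equality exactly on }\Theta .
\end{equation}
Indeed, mixing couplings gives $g_{\mu_t,\nu_t}\le(1-t)g+tg_{\mu',\nu'}$. For $\theta\in\Theta$, the projections of $\mu,\nu$ lie in $[-R,R]$, and those of $\mu',\nu'$ lie in a common interval disjoint from it. The monotone coupling then matches the two parts separately, so equality holds. This proves~\eqref{eq:touch}. Note that $\hat g$ does not depend on $\Theta$. The supports are bounded uniformly in $\Theta$ and $t$, so $(\mu_t,\nu_t)\to(\mu,\nu)$ as $t\to0$, uniformly in $\Theta$.

\paragraph{Step 2: removing ties.}
We arrange that, for some $s$ as close to $1$ as we wish, all maximizers for the score $s^p\hat g$ have the same values of $\int\hat g\,d\sigma$ and $\I(\sigma)$.

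For~\eqref{P}, first apply Step 1 with $\Theta$ a single maximum point of $g$. After this arbitrarily small change of $(\mu,\nu)$, we may assume that $g$ has only one maximum point. Now fix a small $t$, form $\hat g$, and take $s=1$. If the optimal value equals $\max\hat g$, the maximizer is a unique point mass. Otherwise all maximizers have $\I=C$, as in the proof of Theorem~\ref{thm:main}.

For~\eqref{Q}, fix a small $t$. The function $s\mapsto\max_\sigma\{s(\int\hat g\,d\sigma)^{1/p}-\lambda\I(\sigma)\}$ is convex, and each maximizer supplies the subgradient $(\int\hat g\,d\sigma)^{1/p}$. Any point $s$ of differentiability has the required property.

\paragraph{Step 3: uniqueness.}
Let $a$ be the common value of $\int\hat g\,d\sigma$. By Lemma~\ref{lem:extreme}, applied to $\hat g$, there is a rigid $\sigma^*\in\mathcal{S}(a)$. It is a maximizer for $s^p\hat g$, and its support $\Theta$ has at most $N$ points. Form $(\mu_t,\nu_t)$ with this $\Theta$ and dilate both measures by $s$. The resulting pair is as close to $(\mu,\nu)$ as we wish, and its score is $s^pg_{\mu_t,\nu_t}$.

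By~\eqref{eq:touch}, any maximizer $\sigma$ for this pair is supported on $\Theta$ and is also a maximizer for $s^p\hat g$. Step 2 gives $\int\hat g\,d\sigma=a$ and $\I(\sigma)=\I(\sigma^*)$. If $\sigma\ne\sigma^*$, rigidity gives $\I(\sigma-\sigma^*)>0$, and so
\[
\I\Big(\frac{\sigma+\sigma^*}2\Big)=\I(\sigma^*)-\frac14\I(\sigma-\sigma^*)<\I(\sigma^*).
\]
This contradicts $\sigma^*\in\mathcal{S}(a)$. Hence the maximizer is unique. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the edge midpoints of a regular simplex. Put $n=d+1\ge7$, and identify $\R^d$ with the hyperplane $\mathbf 1^\perp\subset\R^n$. Let $\Theta$ consist of the directions of $e_i+e_j-\frac2n\mathbf 1$ for $i<j$. It has $d(d+1)/2$ elements. The absolute inner product of two of them is $\frac{n-4}{2(n-2)}$ if their index pairs meet, and $\frac2{n-2}$ otherwise. Both numbers are less than $1/2$.

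The line graph of the complete graph $K_n$ has eigenvalue $2(n-2)$ on the constant vector, and its other eigenvalues are $n-4$ and $-2$. It follows that the matrix $(|\theta^\top\theta'|)_{\theta,\theta'\in\Theta}$ has eigenvalues
\[
2(n-3),\qquad\frac{(n-4)(n-6)}{2(n-2)},\qquad\frac4{n-2}.
\]
It is therefore positive definite. The uniform measure on $\Theta$ has $\I=\frac{4(d-2)}{d(d+1)}<\frac4d$, while a point mass has $\I=1$. For~\eqref{P}, interpolate between them to obtain $\sigma_0$ with support exactly $\Theta$ and $\I(\sigma_0)=C$. For~\eqref{Q}, let $\sigma_0$ be uniform on $\Theta$. Define
\[
U(\theta)=\int|\theta^\top\theta'|\,d\sigma_0(\theta'),\qquad f(\theta)=10+2U(\theta)-5\dist(\theta,\Theta)>0 .
\]

Given a probability measure $\sigma$, let $\sigma'$ be its image under a Borel nearest-point map to $\Theta$, and put $\Delta=\int\dist(\theta,\Theta)\,d\sigma$. The kernel $|\theta^\top\theta'|$ is $1$-Lipschitz in each variable. Hence $\int U\,d\sigma\le\int U\,d\sigma'+\Delta$ and $\I(\sigma)\ge\I(\sigma')-2\Delta$. We obtain
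\[
\int f\,d\sigma-\I(\sigma)\le10+2\int U\,d\sigma'-\I(\sigma')-\Delta=10+\I(\sigma_0)-\I(\sigma'-\sigma_0)-\Delta .
\]
By positive definiteness, $\sigma_0$ is the only maximizer of $\int f\,d\sigma-\I(\sigma)$.

For~\eqref{P}, since $\I(\sigma_0)=C$, it follows that $\sigma_0$ is the only maximizer for the score $f$. For~\eqref{Q}, let $a=\int f\,d\sigma_0$, and choose $t>0$ so that $x\mapsto tx^{1/p}$ has derivative $\lambda$ at $a$. Concavity gives $tx^{1/p}\le ta^{1/p}+\lambda(x-a)$. So $\sigma_0$ is the only maximizer for the score $t^pf$.

Take open neighbourhoods of the points of $\Theta$ so small that directions in different neighbourhoods satisfy $|\theta^\top\theta'|<1/2$. By stability, for every score close enough to $f$ (respectively $t^pf$), each maximizer gives positive mass to every one of them. By Lemma~\ref{lem:scores}(b) and the continuity of $(\mu,\nu)\mapsto g_{\mu,\nu}$, this holds on a nonempty open set of pairs. \qed

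\subsection{Proof of Theorem~\ref{thm:schur}}\label{app:schur}

For $X\succeq0$, put $h(X)=X(\Id+X)^{-1}=\Id-(\Id+X)^{-1}$. The map $h$ preserves the order $\preceq$, and it satisfies $0\preceq h(X)\preceq\Id$ and $h(X)\preceq X$. We need three more standard facts, which we prove for completeness. The second is a case of Choi's inequality~\cite{choi}, and the third is a scaling of the kind used in~\cite{forster}.

\begin{lemma}\label{lem:h}
Let $X\succeq0$.
\begin{itemize}
\item[(i)] If $K\succeq0$, then $h(X+K)-h(X)$ is positive semidefinite with trace at most $\rank K$.
\item[(ii)] If $M\succeq0$ has unit diagonal, then $M\circ h(X)\preceq h(M\circ X)$.
\item[(iii)] If $E$ is positive definite and $0<\delta<1$, there is a positive diagonal matrix $T$ such that every diagonal entry of $h(TET)$ equals $\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The difference lies between $0$ and $\Id$. It equals $(\Id+X)^{-1}K(\Id+X+K)^{-1}$, so its rank is at most $\rank K$.

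(ii) Put $Y=\Id+X$. By Schur's theorem,
\[
\begin{pmatrix}M\circ Y&\Id\\ \Id&M\circ Y^{-1}\end{pmatrix}
=\begin{pmatrix}M&M\\M&M\end{pmatrix}\circ\begin{pmatrix}Y&\Id\\ \Id&Y^{-1}\end{pmatrix}\succeq0 .
\]
Taking a Schur complement gives $M\circ Y^{-1}\succeq(\Id+M\circ X)^{-1}$, which is the claim.

(iii) Let $T_s=\diag(e^{s_i/2})$ and $F(s)=\log\det(\Id+T_sET_s)-\delta\sum_is_i$. In terms of the principal submatrices $E_S$,
\[
\det(\Id+T_sET_s)=\sum_S\det(E_S)\exp\Big(\sum_{i\in S}s_i\Big).
\]
All terms are positive. Keeping only $S=\{i:s_i>0\}$ gives $F(s)\ge\text{const}+\min(\delta,1-\delta)\|s\|_1$. Hence $F$ has a minimizer, and there $0=\partial_iF=h(T_sET_s)_{ii}-\delta$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:core}
Let $\tau,\rho\in[0,1)$, and let $E,M,L$ be $n\times n$ positive semidefinite matrices. Assume that $E$ is positive definite and that
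\[
M_{ii}=1,\qquad|M_{ij}|\le\tau\ \ (i\ne j),\qquad\rank L\le k,\qquad L_{ii}\le\rho .
\]
Choose an integer $m\ge1$ so large that, with $r=(m+1)^k$, we have $2\rho^m+\tau^m\sqrt{2r}\le1/4$. Then
\[
n\le16\,m\,r^2\;n_+\big(E\circ(M-L)\big).
\]
\end{lemma}

\begin{proof}
Put $D=n_+(E\circ(M-L))$ and $\delta=1/(8r)$. Replacing $E$ by $TET$ changes $E\circ(M-L)$ by a congruence. By Lemma~\ref{lem:h}(iii), we may therefore assume that all diagonal entries of $P:=h(E)$ equal $\delta$. Let $K$ be the positive part of $E\circ(M-L)$. It has rank $D$, and
\begin{equation}\label{eq:start}
M\circ E\preceq L\circ E+K .
\end{equation}

\emph{Iteration.} There are at most $(j+1)^k$ monomials of degree $j$ in $k$ variables, so $\rank L^{\circ j}\le r$ for $0\le j\le m$. Put $E_j=L^{\circ j}\circ E$. Multiplying~\eqref{eq:start} entrywise by $L^{\circ j}$ gives
\[
M\circ E_j\preceq E_{j+1}+L^{\circ j}\circ K .
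\]
The last matrix is positive semidefinite and has rank at most $rD$. By Lemma~\ref{lem:h}(ii), the monotonicity of $h$, and Lemma~\ref{lem:h}(i),
\[
M\circ h(E_j)\preceq h(M\circ E_j)\preceq h(E_{j+1})+R_j,\qquad R_j\succeq0,\quad\tr R_j\le rD .
\]
Entrywise multiplication by $M$ preserves both the order and the trace. Induction on $j$, followed by $h(E_m)\preceq E_m$, yields
\begin{equation}\label{eq:iterated}
M^{\circ m}\circ P\preceq L^{\circ m}\circ E+R,\qquad R\succeq0,\quad\tr R\le mrD .
\end{equation}

\emph{A test projection.} Write $E=E'+E''$, where $E'$ is the spectral part with eigenvalues greater than $1$. We have $\tr P=\delta n$. Since $x/(1+x)>1/2$ for $x>1$, and $x\le2x/(1+x)$ for $0\le x\le1$,
\[
\rank E'\le2\delta n,\qquad\tr E''\le2\delta n .
\]
Let $\Pi$ be the orthogonal projection onto the range of $L^{\circ m}\circ E'$, and let $Z=\Id-\Pi$. Then $\rank\Pi\le2r\delta n=n/4$. We test~\eqref{eq:iterated} against $Z$. On the right side, $Z$ annihilates $L^{\circ m}\circ E'$, so
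\[
\tr\big(Z(L^{\circ m}\circ E+R)\big)\le\tr(L^{\circ m}\circ E'')+\tr R\le2\rho^m\delta n+mrD .
\]
On the left side, $M^{\circ m}\circ P=\delta\,\Id+H$, where $H$ has zero diagonal. Since $0\preceq P\preceq\Id$, we have $\|H\|_F\le\tau^m\|P\|_F\le\tau^m\sqrt{\delta n}$. Also $\|\Pi\|_F\le\sqrt{2r\delta n}$. Therefore
\[
\tr\big(Z(M^{\circ m}\circ P)\big)=\delta(n-\rank\Pi)-\tr(\Pi H)\ge\Big(\frac34-\tau^m\sqrt{2r}\Big)\delta n .
\]
By the choice of $m$, the two estimates give $\delta n/2\le mrD$. This is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:schur}]
Put $D=n_+(A\circ A)\ge1$ and $\eta=(1-\tau)/3$. Splitting $A$ into its positive and negative parts, write
\[
A_{ij}=b_i^\top b_j-v_i^\top v_j,\qquad b_i\in\R^N,\quad v_i\in\R^k .
\]
Every eigenvalue of $A$ has modulus at most $N$, so $\sum_i\|v_i\|^2\le kN$.

\emph{Selecting a constant fraction of the indices.} At least $N/2$ indices satisfy $\|v_i\|^2\le2k$. Partition the ball of radius $\sqrt{2k}$ in $\R^k$ into $c_1=c_1(k,\tau)$ sets of diameter at most $\sqrt\eta$. This gives a set $J_0$ of at least $N/(2c_1)$ indices on which $\|v_i\|^2\le2k$ and $\|v_i-v_j\|^2\le\eta$. For $i,j\in J_0$,
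\[
\|b_i-b_j\|^2=2-2A_{ij}+\|v_i-v_j\|^2\le2+2\tau+\eta .
\]
Let $\bar b$ be the mean of the $b_i$ over $J_0$. The mean of $\|b_i-\bar b\|^2$ is half the mean of $\|b_i-b_j\|^2$, so it is at most $1+\tau+\eta/2\le2-2\eta$. By Markov's inequality, $\|b_i-\bar b\|^2\le2-\eta$ on a subset $J_1\subset J_0$ with $|J_1|\ge\eta|J_0|/2$.

Choose a unit vector $u$ with $\bar b\in\R u$, and write $b_i=\beta_iu+y_i$ with $y_i\perp u$. For $i\in J_1$ we have $\|y_i\|^2\le\|b_i-\bar b\|^2\le2-\eta$. Let $E$ and $V$ be the Gram matrices of the $y_i$ and the $v_i$. Then
\begin{equation}\label{eq:split}
A=E+\beta\beta^\top-V .
\end{equation}
On $J_1$ the left side has at least $|J_1|-k$ positive eigenvalues, so $E$ has rank at least $|J_1|-k-1$ there. Choose $J\subset J_1$ such that the vectors $(y_i)_{i\in J}$ are linearly independent and
\begin{equation}\label{eq:size}
|J|\ge\frac{\eta N}{4c_1}-k-1 .
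\end{equation}
If $J$ is empty, then $N$ is bounded in terms of $k$ and $\tau$, and we are done. Otherwise, restrict all matrices to $J$. Now $E$ is positive definite.

\emph{Applying Lemma~\ref{lem:core}.} Put $M=E+2\beta\beta^\top$ and $L=2V$. By~\eqref{eq:split} and Schur's theorem,
\[
E\circ(M-L)=A\circ A-(\beta\beta^\top-V)^{\circ2}\preceq A\circ A+2(\beta\beta^\top)\circ V .
\]
The last term has rank at most $k$. Hence $n_+(E\circ(M-L))\le D+k$.

Next, $M-L=2A-E$, so $\eta\le M_{ii}-L_{ii}\le2$. Since $L_{ii}\le4k$, we obtain
\[
\frac{L_{ii}}{M_{ii}}\le\frac{4k}{4k+\eta}<1,\qquad M_{ii}\le4k+2 .
\]
Moreover $M-A=\beta\beta^\top+V\succeq0$, and each $2\times2$ principal submatrix of $A$ is positive definite. Comparing determinants gives $M_{ii}M_{jj}-M_{ij}^2\ge1-\tau^2$ for $i\ne j$. Thus
\[
\frac{M_{ij}^2}{M_{ii}M_{jj}}\le1-\frac{1-\tau^2}{(4k+2)^2}<1 .
\]
Divide the $(i,j)$ entries of both $M$ and $L$ by $\sqrt{M_{ii}M_{jj}}$. This changes $E\circ(M-L)$ by a congruence. Lemma~\ref{lem:core} now applies with parameters depending only on $k$ and $\tau$, and gives $|J|\le c_2(k,\tau)(D+k)$. Together with~\eqref{eq:size} and $D\ge1$, this proves the theorem.
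\end{proof}

\section{Additional Results on Scores}\label{app:additional}

\subsection{Measures with prescribed scores}\label{app:scores}

\begin{lemma}\label{lem:scores}
Fix $d$ and $p$.
\begin{itemize}
\item[(a)] For every $N$ there is $\gamma>0$ such that, for every nonempty set $\Theta$ of at most $N$ directions, some pair of measures on $B(0,2)$ has score at most $\gamma$, with equality exactly on $\Theta$.
\item[(b)] The scores of compactly supported pairs are uniformly dense in the nonnegative continuous functions on $\Pd$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\nu$ be uniform on $B(0,2)$, with density $\varrho$. Let $\psi\ge0$ be a nonzero smooth radial function supported in $B(0,1)$. Denote their one-dimensional marginals by $\varrho_1$ and $\psi_1$. Let $q$ be a homogeneous polynomial of degree $2\ell\ge2$. If its coefficients are small enough, $\varrho+q(\partial)\psi$ is the density of a probability measure $\mu_q$. Integration by parts shows that $\theta_\sharp\mu_q$ has density $\varrho_1+q(\theta)\psi_1^{(2\ell)}$. Therefore
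\[
g_{\mu_q,\nu}(\theta)=\Lambda(q(\theta)),\qquad\Lambda(s):=W_p^p\big(\varrho_1+s\psi_1^{(2\ell)},\varrho_1\big).
\]
The function $\Lambda$ is defined on an interval around $0$. It is convex, nonnegative, and zero only at $0$. Hence it is strictly increasing for $s\ge0$.

(a) List $\Theta$ as $\theta_1,\dots,\theta_N$, with repetitions if needed, and put
\[
q(x)=\|x\|^{2N}-\prod_{i=1}^N\big(\|x\|^2-(x^\top\theta_i)^2\big).
\]
On the sphere $0\le q\le1$, and $q=1$ exactly on $\Theta$. The coefficients of $q$ are bounded in terms of $N$ and $d$. So the pair $(\mu_{\varepsilon q},\nu)$ works for some $\varepsilon>0$ independent of $\Theta$, with $\gamma=\Lambda(\varepsilon)$.

(b) Let $F$ be the distribution function of $\varrho_1$, and put $\Psi=\psi_1^{(2\ell-1)}$. The density $\varrho_1$ is continuous and positive on $(-2,2)$, and $\Psi$ is supported in $[-1,1]$. The monotone map from the perturbed density to $\varrho_1$ is therefore
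\[
t\mapsto F^{-1}\big(F(t)+s\Psi(t)\big)=t+s\,\frac{\Psi(t)}{\varrho_1(t)}+o(s),
\]
uniformly on $(-2,2)$. Hence $\Lambda(s)/s^p\to\kappa:=\int_{-1}^1|\Psi|^p\varrho_1^{1-p}>0$ as $s\downarrow0$.

Given a continuous $f\ge0$ on $\Pd$, the Stone--Weierstrass theorem approximates $f^{1/p}$ uniformly by a nonnegative homogeneous polynomial $q$ of positive even degree. Dilate $\mu_{\varepsilon q}$ and $\nu$ by $\kappa^{-1/p}/\varepsilon$. Their score becomes $\Lambda(\varepsilon q)/(\kappa\varepsilon^p)$, which converges uniformly to $q^p$ as $\varepsilon\downarrow0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ica}}\label{app:ica}

We use a standard product coupling; a related inequality underlies the transport approach to independent component analysis in~\cite{jha}. Couple each $\mu_i$ with $\nu_i$ optimally, independently over $i$. The coordinate differences are independent and centred. Hence $g_{\mu,\nu}(\theta)\le\sum_iw_i(\theta^\top e_i)^2$, with equality at each $e_i$. Let $s$ be the diagonal of $\Sigma=\int\theta\theta^\top d\sigma$ in this basis. By~\eqref{eq:frame},
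\begin{equation}\label{eq:simplex}
\Big(\int g_{\mu,\nu}\,d\sigma\Big)^{1/2}-\lambda\I(\sigma)\le\sqrt{w^\top s}-\lambda\|s\|^2,
\end{equation}
with equality for $\sigma=\sum_is_i\delta_{e_i}$. The right side is strictly concave on the probability simplex, so it has a unique maximizer $s(\lambda)$.

For $x<w_1$, define
\[
S(x)=\sum_j(w_j-x)_+,\qquad T(x)=\sum_jw_j(w_j-x)_+,\qquad\lambda(x)=\frac{S(x)^{3/2}}{4\,T(x)^{1/2}} .
\]
At $s_i=(w_i-x)_+/S(x)$ and $\lambda=\lambda(x)$, the $i$-th partial derivative of the right side of~\eqref{eq:simplex} is $\min(w_i,x)/(2\sqrt{w^\top s})$. This is constant on the support of $s$ and no larger elsewhere. Therefore $s=s(\lambda(x))$.

The map $x\mapsto\lambda(x)$ is continuous. It is injective, because $x=w_1-4\lambda s_1\sqrt{w^\top s}$ with $s=s(\lambda)$. It tends to $0$ as $x\uparrow w_1$ and to $\infty$ as $x\to-\infty$. So it is a decreasing bijection onto $(0,\infty)$, and $\lambda(w_r)=\lambda_r$ for $2\le r\le d$. The support of $s$ is $\{1,\dots,m\}$ exactly when $w_{m+1}\le x<w_m$, where $w_{d+1}=-\infty$. This is the condition $\lambda_m<\lambda\le\lambda_{m+1}$.

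Finally, any maximizer $\sigma$ gives equality in~\eqref{eq:simplex}. Hence $\Sigma=\diag(s(\lambda))$, and the support of $\sigma$ consists of orthogonal directions. These are eigenvectors of $\Sigma$, and their masses are the corresponding eigenvalues. In the stated range the positive eigenvalues are distinct, so $\sigma=\sum_{i\le m}s_i(\lambda)\delta_{e_i}$. \qed

\end{document}
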